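# Override Control under Infinite-Relative-Degree Nonovershooting Constraints: A Critical Growth Exponent for Reaction–Diffusion Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the safety violation caused by unmatched uncertainty remains tunable when the constraint has infinite relative degree. The plant is a one-dimensional reaction–diffusion equation with measured state, actuated at one end and subject to a constant lower bound at the other. The uncertainty is a bounded parameter that may vary arbitrarily in space and time. It multiplies a regressor that grows like $|x|^\gamma$, $0\le\gamma\le1$, and is nonzero at the constraint level. We prove that the violation and the ultimate clearance can be made arbitrarily small together if and only if

$$\gamma\le\gamma^*=\sqrt2\,e^{-\pi/4}=0.6447\ldots$$

Up to and including $\gamma^*$, an explicit linear override controller with memory achieves this with bounded signals. Above $\gamma^*$, no causal controller does, even with unlimited input and exact knowledge of the past of the parameter. For $\gamma<\gamma^*$ and regressors bounded away from zero, we also find the exact exponent in the trade-off between accuracy and signal amplitude.

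## 1 Introduction

In thermal and chemical processes, the quantity that must not cross a limit often lies far from the actuator. For finite-dimensional plants, this distance is measured by the relative degree $n$. The nonovershooting backstepping method of Krstic and Bement [1] handles any $n$ by imposing the chain

$$\dot h_i=-c_ih_i+h_{i+1},\quad i<n,\qquad \dot h_n=-c_nh_n, \tag{1}$$

where $h_1$ is the distance to the constraint. The same chain underlies high-order control barrier functions [2,3], which extend the safety filters of [4].

Lyu, Krstic, Lu, Hong and Xie [5] extended (1) to unmatched parametric uncertainty by separating the controller from the identifier. Their controller module [5, Lemma 1] treats the estimation error as a bounded signal and guarantees

$$-h_1^*\le h_1(t)\le h_1^*+\text{a decaying term}. \tag{2}$$

The left side bounds the violation, and the right side bounds the conservatism. The gains make $h_1^*$ arbitrarily small, whatever the growth of the regressors. Moreover, for gains above one, their formula for $h_1^*$ stays bounded as $n\to\infty$. This suggests that relative degree may be no obstacle at all. We test that suggestion on a diffusion process, whose discretizations are strict-feedback systems of unbounded order.

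Several safety results are available for partial differential equations (PDEs). Koga and Krstic [6] use barrier functions of finite relative degree for the Stefan problem. Wang and Krstic [7] and Jiang and Wang [8] treat PDE–ODE cascades with constant unknown parameters. Reis and Selig [9] obtain prescribed output accuracy for the heat equation with collocated input and output. On the negative side, Karafyllis and Krstic [10] show that linear boundary feedback cannot assign an arbitrary gain from a distributed disturbance to the whole state. That result leaves open the gain to a single output, which is what (2) concerns. Critical constants for the capability of feedback are known in discrete time from the work of Guo and coauthors [11]. To our knowledge, none was known for the present problem.

We determine exactly when a tunable bound of the form (2) exists for the diffusion process. Compared with [1,5], the answer depends on the growth of the regressor, and the threshold lies strictly below linear growth. Compared with [6–8], the uncertainty acts everywhere between actuator and output and may vary arbitrarily in time. Compared with [10], the obstruction concerns one output and applies to all causal controllers. It is also matched by a design that works up to the threshold itself.

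The design uses the PDE backstepping kernel of [12] and the inversion of the heat equation familiar from motion planning [13]. The new element is a family of filters that makes this inversion causal and tolerates the largest possible growth. The converse combines a maximum-principle argument, in the spirit of sensitivity trade-offs [14], with a point-selection argument of the kind used in [15].

**Notation:** $\|\cdot\|_\infty$ is the supremum norm and $1_Q$ is the indicator of $Q$. A $K_\infty$-function is a continuous increasing bijection of $[0,\infty)$. A hat denotes a transform, and complex powers and logarithms are principal. The letter $C$ denotes positive constants that may change from line to line.

## 2 Problem Statement

Consider the plant

$$
\begin{aligned}
&x_t=x_{\xi\xi}+\lambda x+\theta(\xi,t)\varphi(x),\qquad 0<\xi<1,\\
&x_\xi(0,t)=0,\qquad x(1,t)=u(t),\qquad y(t)=x(0,t),
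\end{aligned} \tag{3}
$$

where $\lambda\ge0$ is known and $\theta$ is unknown, bounded and measurable. The regressor $\varphi$ is locally Lipschitz and has *growth exponent* $\gamma\in[0,1]$. This means that, for some $A\ge1$,

$$|\varphi(s)|\le A(1+|s|)^\gamma\ \text{ for all } s,\qquad |\varphi(s)|\ge |s|^\gamma/A\ \text{ for } |s|\ge A. \tag{4}$$

Solutions are understood in the mild sense. For a continuous initial profile $x_0$ and a locally bounded input, the solution is unique and bounded on bounded time intervals. Both $x$ and $x_\xi$ are continuous for $\xi<1$, $t>0$.

The safety constraint is $y(t)\ge r$, with $r$ constant. The nominal equilibrium on its boundary is $\bar x(\xi)=r\cos(\sqrt\lambda\,\xi)$. We call $x_0\in C[0,1]$ *admissible* if $x_0(0)>r$ or $x_0=\bar x$.

For given $x_0$, a *causal controller* assigns to each $\theta$ a locally bounded input $u^\theta$ on $[0,\infty)$. Two parameters that agree before a time $t$ must receive the same input before $t$. The resulting state and output are written $x^\theta$ and $y^\theta$. This definition covers every deterministic, globally well-posed combination of a controller and an identifier.

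The objective is a family of causal controllers, indexed by a gain $k$, such that for every bounded $\theta$:

- **(P1)** The output satisfies
$$-\rho_k(\|\theta\|_\infty)\le y(t)-r\le\rho_k(\|\theta\|_\infty)+\omega_k(t),\qquad t\ge0. \tag{5}$$
Here $\rho_k\in K_\infty$ tends to zero pointwise as $k\to\infty$. The function $\omega_k$ is independent of $\theta$ and tends to zero as $t\to\infty$.
- **(P2)** The state and the input are bounded.

To measure the cost of accuracy, take $x_0=\bar x$ and define

$$\varepsilon^*(\bar\theta,U)=\inf\ \sup_{\|\theta\|_\infty\le\bar\theta}\ \sup_{t\ge0}|y^\theta(t)-r|. \tag{6}$$

The infimum is over causal controllers that keep $|x^\theta|,|u^\theta|\le U$ whenever $\|\theta\|_\infty\le\bar\theta$. The value $U=\infty$ imposes no restriction.

**Remark 1.** A finite-difference model of (3) is
$$\dot x_i=n^2(x_{i+1}-2x_i+x_{i-1})+\lambda x_i+\theta_i(t)\varphi(x_i),\qquad x_{n+1}=u,$$
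with a reflecting first node. It is a strict-feedback system of relative degree $n$. For each $n$ and each smooth $\varphi$, nonlinear damping as in [1,5] gives (P1)–(P2). In contrast, the nominal transfer function $1/\cosh\sqrt{s-\lambda}$ of (3) decays faster than every power of the frequency.

Both the design and the converse use one family of profiles. For $q\in(2,\infty)$, let $\kappa=1/(q-1)$ and

$$E(\xi)=\Big(1+\frac\xi q\Big)_+^q,\qquad \ln_\kappa\nu=\frac{\nu^\kappa-1}{\kappa},\qquad g_\alpha=\Big(\frac{\cos((1+\kappa)\alpha)}{\cos^{1+\kappa}\alpha}\Big)^{1/\kappa}.$$

For $q=\infty$, take the limits
$$\kappa=0,\qquad E(\xi)=e^\xi,\qquad \ln_0=\ln,\qquad g_\alpha=\frac{e^{-\alpha\tan\alpha}}{\cos\alpha}.$$
In both cases, set

$$J(\nu)=\nu-\nu\ln_\kappa\nu,\qquad g=\Gamma(q)=g_{\pi/4}. \tag{7}$$

On $[0,\infty)$ we have $E''\ge1/2$, $E'(\xi)\ge\xi/2$ and $E(\xi)\ge2\xi$.

**Proposition 1.** *The following statements hold.*

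*(i) For $p>0$, $J(p)=\min_\xi(E(\xi)-p\xi)\le1$. The minimizer $\xi_p$ is smooth and increasing in $p$, and vanishes at $p=1$. Also $J(0+)=0$, $J(e)\le0$, and $J(p)/p\to-\infty$ as $p\to\infty$.*

*(ii) The function $g_\alpha$ decreases from $1$ to $g>0$ on $[0,\pi/4]$. If $G>0$, $p=\operatorname{Re}\nu>0$ and $|\arg\nu|=\alpha\le\pi/4$, then*
$$\operatorname{Re}\,[G\,J(\nu/G)]=J(p)-p^{1+\kappa}\ln_\kappa(g_\alpha/G). \tag{8}$$

*(iii) $\Gamma$ increases continuously and strictly from $\Gamma(2):=0$ to $\Gamma(\infty)=\gamma^*$.*

*(iv) For $\xi\ge0$,*
$$\int_0^\infty e^{J(p)+p\xi}\frac{dp}{\sqrt p}\le6e^{E(\xi)},\qquad Z_\xi:=\int_0^\infty e^{gJ(p/g)+p\xi}dp\ge\sqrt{gE''(\xi)}\,e^{gE(\xi)}.$$

The proof is in Appendix A.

## 3 Controller Module Design

In this section we assume that

$$q=\infty\ \text{ and }\ \gamma\le\gamma^*,\qquad\text{or}\qquad q<\infty\ \text{ and }\ \gamma<\Gamma(q). \tag{9}$$

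Only the upper bound in (4) is used. Put $\sigma=(\gamma+g)/2$. For $k\ge\max\{2,\sqrt\lambda\}$, let $c=2k^2$ and $b=c+\lambda\le3k^2$. Define the weighted norms
$$\|w\|_{[a]}=\sup_{0\le\xi\le1}|w(\xi)|e^{-aE(k\xi)},\qquad a>0.$$
Constants in this section do not depend on $k$ or $\theta$.

### 3.1 Barrier Coordinates

Introduce the backstepping transformation [12, Ch. 4]

$$(\mathcal Tw)(\xi)=w(\xi)+\int_0^\xi\mathcal K(\xi,\zeta)w(\zeta)d\zeta,\qquad \mathcal K=b\xi\,\frac{I_1\big(\sqrt{b(\xi^2-\zeta^2)}\big)}{\sqrt{b(\xi^2-\zeta^2)}},$$

where $I_1$ is the modified Bessel function. We use these standard properties:

- $(\mathcal Tw)''=\mathcal T(w''+bw)$ when $w'(0)=0$, and $\mathcal T1=\cosh(\sqrt b\,\xi)$.
- $0\le\mathcal K\le\frac12b\xi\exp\sqrt{b(\xi^2-\zeta^2)}$.
- $\mathcal T^{-1}$ has the same form, with a kernel of modulus at most $b\xi/2$.

Let $h=\mathcal T(x-\bar x)$, and design the override controller as

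$$\bar u(t)=\bar x(1)-\int_0^1\mathcal K(1,\zeta)\big(x(\zeta,t)-\bar x(\zeta)\big)d\zeta+v(t), \tag{10}$$

with $v$ chosen below. Then $h(0,t)=y(t)-r$ and

$$h_t=h_{\xi\xi}-ch+f,\qquad h_\xi(0,t)=0,\qquad h(1,t)=v+u-\bar u, \tag{11}$$

where $f=\mathcal T[\theta\varphi(x)]$. This positive system takes the place of the chain (1).

**Lemma 1.** *(i) For each $a>0$, the operators $\mathcal T$ and $\mathcal T^{-1}$ are bounded in $\|\cdot\|_{[a]}$, uniformly in $k$.*

*(ii) If $x_0$ is admissible, then $h(\cdot,0)\ge0$ for all sufficiently large $k$.*

**Proof.** (i) Put $s=k^2(\xi^2-\zeta^2)\ge k^2\xi(\xi-\zeta)$. Then $E(k\xi)-E(k\zeta)\ge s/4$, and $\sqrt{3s}-as/4\le6/a-as/8$. Both operator norms are therefore at most
$$1+\tfrac32k^2\xi\,e^{6/a}\int_0^\xi e^{-ak^2\xi(\xi-\zeta)/8}d\zeta\le1+12e^{6/a}/a.$$

(ii) The case $x_0=\bar x$ is trivial. Otherwise, $w=x_0-\bar x$ satisfies $w\ge a>0$ on some interval $[0,\delta]$, so $\mathcal Tw>0$ there. For $\delta<\xi\le1$, write $w=a+(w-a)$ and use $\sqrt{\xi^2-\delta^2}\le\xi-\delta^2/2$. This gives
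$$\mathcal Tw\ge a\cosh(\sqrt b\,\xi)-(a+\|w\|_\infty)\Big(1+\tfrac b2e^{\sqrt b(\xi-\delta^2/2)}\Big),$$
which is positive on $[\delta,1]$ for large $b$. $\square$

### 3.2 Compensation of the Uncertainty

Let $\mu=\sqrt{2+s/k^2}$, where $s$ is now the Laplace variable. The output would be exactly decoupled from $f$ by
$$\hat v=-\int_0^1\frac{\sinh(k\mu(1-\zeta))}{k\mu}\hat f(\zeta,s)\,d\zeta.$$
This law cannot be realized, because its gain grows faster than every power of the frequency. We therefore insert a low-pass filter that depends on where the uncertainty acts:

$$F_\zeta(\mu)=1-\frac1{Z_\zeta}\int_0^\mu e^{gJ(\nu/g)+\nu\zeta}d\nu,\qquad \hat\Phi(\zeta,s)=F_{k\zeta}(\mu)\frac{\sinh(k\mu(1-\zeta))}{k\mu}. \tag{12}$$

By (8), on the sector $|\arg\nu|\le\pi/4$ the integrand has modulus at most $e^{J(p')+p'\zeta}$, where $p'=\operatorname{Re}\nu$. This bound decays faster than every exponential. By Cauchy's theorem, the integral along any full ray of the sector equals $Z_\zeta$. For $\mu$ in the sector and $p=\operatorname{Re}\mu$, it follows that

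$$|1-F_\zeta(\mu)|\le\frac{\sqrt2}{Z_\zeta}\int_0^pe^{J(p')+p'\zeta}dp',\qquad |F_\zeta(\mu)|\le\frac{\sqrt2}{Z_\zeta}\int_p^\infty e^{J(p')+p'\zeta}dp'. \tag{13}$$

In particular, $\hat\Phi$ is holomorphic and decays faster than every power of $s$ on $\operatorname{Re}s\ge-\frac32k^2$. The same holds for its $\zeta$-derivatives. Its inverse transform $\Phi$ is thus real and smooth, vanishes for $t\le0$, and decays exponentially. Design

$$v(t)=-\int_0^t\!\!\int_0^1\Phi(\zeta,t-\tau)f(\zeta,\tau)\,d\zeta\,d\tau. \tag{14}$$

This is a feedback of the measured state. Indeed, substitute (11), integrate by parts, and use $\Phi(1,\cdot)=0$:

$$
\begin{aligned}
v(t)={}&\int_0^1\Phi(\zeta,t)h(\zeta,0)d\zeta-\int_0^t\big[\Phi_\zeta(\zeta,t-\tau)h(\zeta,\tau)\big]_{\zeta=0}^{\zeta=1}d\tau\\
&-\int_0^t\!\!\int_0^1(\Phi_t-\Phi_{\zeta\zeta}+c\Phi)(\zeta,t-\tau)\,h(\zeta,\tau)\,d\zeta\,d\tau.
\end{aligned}
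$$

The controller uses neither $\theta$, nor $\varphi$, nor derivatives of the state.

**Lemma 2.** *Let $f$ be bounded on bounded time intervals, and let $v$ be given by (14). The solution of*
$$z_t=z_{\xi\xi}-cz+f,\qquad z_\xi(0,t)=0,\qquad z(1,t)=v(t),\qquad z(\cdot,0)=0$$
*satisfies*
$$\|z(t)\|_{[1]}\le\frac C{k^2}\sup_{\tau\le t}\|f(\tau)\|_{[\sigma]}. \tag{15}$$

**Proof.** Use $k\xi$ and $k^2t$ as new variables. The domain becomes $[0,k]$, the source becomes $f/k^2$, and $\mu=\sqrt{s+2}$. The kernel from the source to $z$ is $P-R$, where

$$\hat P=\frac{\cosh(\mu\min\{\xi,\zeta\})\sinh(\mu(k-\max\{\xi,\zeta\}))}{\mu\cosh(\mu k)},\qquad \hat R=F_\zeta(\mu)\frac{\cosh(\mu\xi)\sinh(\mu(k-\zeta))}{\mu\cosh(\mu k)}.$$

Here $P$ is the Green function of the damped heat equation. It satisfies
$$0\le P\le Ct^{-1/2}e^{-2t-(\xi-\zeta)^2/(4t)},\qquad \iint P\,d\zeta\,dt\le\tfrac12.$$
Like $\Phi$, the kernel $R$ is smooth and causal, and it is $O(e^{-3t/2})$. We must show that

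$$\int_0^k\!\!\int_0^\infty|P-R|\,e^{\sigma E(\zeta)}dt\,d\zeta\le Ce^{E(\xi)}. \tag{16}$$

The term $P1_{\{\zeta<\xi\}}$ contributes at most $\frac12e^{\sigma E(\xi)}$. Let $H$ be the rest of the kernel. Then $\hat H=(1-F_\zeta)\hat P$ for $\xi<\zeta$, and $\hat H=-\hat R$ for $\xi>\zeta$.

Work on the line $s=-1+i\omega$. There $p=\operatorname{Re}\mu\ge1$, so
$$\Big|\frac{\cosh(\mu\xi)\sinh(\mu(k-\zeta))}{\cosh(\mu k)}\Big|\le3e^{p(\xi-\zeta)}.$$
Apply the first inequality of (13) when $\xi<\zeta$, and the second when $\xi>\zeta$. In both cases,

$$|\hat H|\le\frac{3\sqrt2}{pZ_\zeta}\int_0^\infty e^{J(p')+p'\xi}\,e^{-\delta|p-p'|}dp',\qquad \delta=\min\{1,|\xi-\zeta|\}. \tag{17}$$

Put $\varpi=\sqrt{|\omega|/2}$, so that $d|\omega|=4\varpi\,d\varpi$. Then $\varpi\le p\le\varpi+1$ and $p\ge(1+\varpi)/2$. Splitting the next integral at $p'/2$ gives
$$\int_0^\infty\frac{e^{-2\delta|\varpi-p'|}}{1+\varpi}d\varpi\le\sqrt{p'}\,e^{-\delta p'}+\frac2{\delta p'}\le\frac3{\delta^{3/2}p'}.$$

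Now use the Cauchy–Schwarz inequality, Plancherel's theorem, and Minkowski's inequality in (17). With Proposition 1(iv), for $\xi\ne\zeta$ we obtain

$$\int_0^\infty|H|\,dt\le\|e^tH\|_{L^2}\le\frac{C}{\delta^{3/4}Z_\zeta}\int_0^\infty e^{J(p')+p'\xi}\frac{dp'}{\sqrt{p'}}\le\frac{Ce^{E(\xi)-gE(\zeta)}}{\delta^{3/4}\sqrt{E''(\zeta)}}.$$

The function $e^{-(g-\sigma)E(\zeta)}/\sqrt{E''(\zeta)}$ is bounded and integrable on $[0,\infty)$. For $q<\infty$, this holds because $\sigma<g$. For $q=\infty$, it holds because $\sigma\le g$ and $E''=e^\zeta$. The singularity $|\xi-\zeta|^{-3/4}$ is integrable, so (16) follows. $\square$

Lemmas 1 and 2 give the closed-loop result.

**Theorem 1 (Tunable override).** *Assume (9). Let $x_0$ be admissible and $D=\|x_0-\bar x\|_\infty$. There are $k_0$ and $C$ such that, with*
$$\rho_k(s)=C\big(s/k^2+(s/k^2)^3\big),$$
*the following statements hold for all $k\ge k_0$ and all bounded $\theta$.*

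*(i) With $u=\bar u$ given by (10) and (14), the closed loop has a unique global solution. It satisfies (5) with $\omega_k(t)=De^{\lambda+1-t}$, and*
$$|x(\xi,t)-\bar x(\xi)|\le C\big(1+\rho_k(\|\theta\|_\infty)\big)e^{E(k\xi)},\qquad 0\le\xi\le1. \tag{18}$$

*(ii) Estimate (18) and the lower bound in (5) hold along every solution with $0\le u-\bar u\le\cosh\sqrt c$. If $\gamma=0$, the lower bound holds along every solution with $u\ge\bar u$.*

**Proof.** Write $h=h^0+z$, with $z$ as in Lemma 2. Then $h^0$ solves the homogeneous equation (11) with initial value $h(\cdot,0)$ and boundary value $u-\bar u$. By Lemma 1(ii) and the comparison principle, $h^0\ge0$.

(i) The closed loop is a Volterra equation for $h$, with the kernel of Lemma 2 and a locally Lipschitz nonlinearity. Picard iteration gives a unique local solution, which continues as long as it stays bounded.

By comparison, $h^0$ lies below both $De^{\lambda t}\cosh(\sqrt b\,\xi)$ and $De^{\sqrt b-ct}$. Use the first bound for $t\le1$ and the second for $t\ge1$. This gives
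$$0\le h^0\le De^{\lambda+1-t}\cosh(2k\xi),\qquad\text{hence}\qquad \|h^0(t)\|_{[1]}\le C.$$

Let $X(t)=\sup_{\tau\le t}\|z(\tau)\|_{[1]}$. Lemma 1(i) gives $\|x-\bar x\|_{[1]}\le C(1+X)$. Since $\gamma\le\sigma$, it also gives $\|f\|_{[\sigma]}\le C\|\theta\|_\infty(1+X)^\gamma$. By (15),
$$X\le a(1+X)^\gamma,\qquad a=C\|\theta\|_\infty/k^2.$$
As $\gamma<2/3$, this implies $X\le\max\{2a,(2a)^3\}$. Global existence and (18) follow. Finally, $y-r=h^0(0,t)+z(0,t)$ and $|z(0,t)|\le eX$, which proves (5).

(ii) The extra boundary input adds at most $\cosh(\sqrt c\,\xi)$ to $h^0$. So $\|h^0\|_{[1]}\le C$ still holds, and the estimate of $X$ is unchanged. If $\gamma=0$, that estimate needs no upper bound on $h^0$. $\square$

### 3.3 Application to Safety Filtering

For a nominal input $u_0$, Theorem 1(ii) applies to the filter
$$u=\min\big\{\max\{u_0,\bar u\},\ \bar u+\cosh\sqrt c\big\}.$$
For bounded regressors, it also applies to the usual override $u=\max\{u_0,\bar u\}$.

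**Remark 2.** Suppose that a bound $\bar\theta$ is known and $x_0(0)>r+\epsilon$. Design for the level $r+\epsilon$, and choose $k$ with $\rho_k(\bar\theta)\le\epsilon$. Then $y\ge r$ holds exactly. Under $u=\bar u$, the ultimate clearance is at most $2\epsilon$.

## 4 Limits for All Controller–Identifier Pairs

We now show that $\gamma^*$ cannot be improved. The idea is to apply a short parameter pulse where the state is largest relative to a chosen profile. If the regressor grows too fast, every response to this pulse leads to a still larger state.

### 4.1 Response to a Pulse

The first lemma places no condition at the right end of its domain. It therefore covers every possible control action.

**Lemma 3.** *Let $q\in(2,\infty]$ and $g'>\Gamma(q)$. There are $\eta\in(0,1)$ and $K,K',N_0\ge1$ with the following property. Let $N\ge N_0$ and $a\in[0,K]$. Let $z$, with $z$ and $z_\xi$ continuous, solve*
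$$z_t=z_{\xi\xi}+d,\qquad z(\cdot,0)=0\qquad\text{on }[-a,K]\times[0,K'/N].$$
*Suppose that:*

- *(a) $d$ is bounded, does not change sign, and vanishes outside $[0,N^{-2}]\times[0,N^{-4}]$;*
- *(b) $|z(\xi,t)|\le e^{N(E(\xi)+\eta)}$;*
- *(c) if $a<K$, then $z_\xi(-a,t)=0$ and $|z(-a,t)|\le e^{\eta N}$.*

*Then $M:=\big|\iint d\big|\le e^{g'N}$.*

**Proof.** *Step 1: constants.* Choose $\alpha\in(0,\pi/4)$ and $\eta$ so that $G:=g_\alpha\le g'-12\eta$. Put $\delta=\ln_\kappa(1/G)$. Since $\kappa<1$, there are $p_1\in(0,1)$ and $p_2>e$ with

$$J(p_1)\le\eta,\qquad \delta p_1^{1+\kappa}\le\eta,\qquad \delta p_2^{1+\kappa}\le\eta p_2^2(1-\tan^2\alpha). \tag{19}$$

Write $p=\operatorname{Re}\nu$, and let
$$\Delta=\{\nu:|\arg\nu|\le\alpha,\ p_1\le p\le p_2\}.$$
Let $\Delta'$ be a compact neighborhood of $\Delta$ in the open sector $|\arg\nu|<\pi/4$. Choose $K$, and then $K'$, so that on $\Delta'$

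$$|\xi_p|\le K-1,\qquad K|\nu|+E(K)+1-K'\operatorname{Re}\nu^2\le J(p). \tag{20}$$

From now on $N$ is large, and we may assume $M>0$.

*Step 2: the mode that grows toward the actuator.* For $\nu\in\Delta'$, put $\mu=N\nu$ and $\tau=K'/N\le1$. Define

$$Y=\int_0^\tau e^{-\mu^2t}z\,dt,\qquad B(\xi,\nu)=e^{-\mu\xi}(Y_\xi+\mu Y),\qquad \hat d(\nu)=\iint e^{-\mu\xi-\mu^2t}d.$$

By (a), $|\hat d|\ge M/2$. The equation for $z$ gives
$$B_\xi=-\int_0^\tau e^{-\mu\xi-\mu^2t}d\,dt+e^{-\mu\xi-\mu^2\tau}z(\xi,\tau).$$
By (b) and (20), the last term has modulus at most $e^{NJ(p)}$. Hence, with errors at most $Ke^{NJ(p)}$,

$$B(\xi,\nu)\approx B(0,\nu)\quad(\xi\le0),\qquad B(\xi,\nu)\approx B(0,\nu)-\hat d(\nu)\quad(\xi\ge N^{-2}). \tag{21}$$

Let $I\subset[-a,K]$ be an interval of length $1/N$ within distance $C/N$ of $\xi_p$. Since $B=(e^{-\mu\xi}Y)_\xi+2\mu e^{-\mu\xi}Y$, assumption (b) and Proposition 1(i) give

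$$\Big|N\int_IB\,d\xi\Big|\le CN\max_I|e^{-\mu\xi}Y|\le CNe^{N(J(p)+\eta)}. \tag{22}$$

If $p\ge1-1/N$, then $\xi_p\ge-C/N$, and we can choose $I\subset[N^{-2},K]$.

If $p\le1+1/N$, we can place such an interval in $[-K,0]$. It may fail to lie in $[-a,0]$. In that case $a<K$ and $a\le-\xi_p+C/N$, so $pa\le J(p)+C/N$. Then (c) shows that $B(-a,\nu)=\mu e^{\mu a}Y(-a)$ obeys the final bound in (22).

By (21), the holomorphic function $S(\nu)=B(0,\nu)/\hat d(\nu)$ therefore satisfies

$$
\begin{aligned}
M|S|&\le CNe^{N(J(p)+\eta)},&&p\le1+1/N,\\
M|1-S|&\le CNe^{N(J(p)+\eta)},&&p\ge1-1/N.
\end{aligned} \tag{23}
$$

*Step 3: the derivative of $S$.* Both bounds in (23) control $S'$. Cauchy's estimate on discs of radius $1/N$ gives
$$M|S'|\le e^{N(J(p)+2\eta)}\qquad\text{on }\Delta.$$

Let $\Psi(\nu)=GJ(\nu/G)+\eta\nu^2$. The last term of (8) vanishes on the slanted sides of $\Delta$. On the vertical sides, its modulus is at most $\delta p^{1+\kappa}$. So (19) gives $\operatorname{Re}\Psi\ge J(p)-\eta$ on $\partial\Delta$.

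The maximum principle for $S'e^{-N\Psi}$ now yields $M|S'|\le e^{N(\operatorname{Re}\Psi+3\eta)}$ on $\Delta$. On the real segment $[p_1,e]$ we have $\Psi\le G+8\eta$. Using (23) at the two endpoints,

$$M\le M|S(p_1)|+M|1-S(e)|+\int_{p_1}^eM|S'|\,dp\le5e^{N(G+11\eta)}\le e^{g'N}.\qquad\square$$

### 4.2 An Interior Bound Forced by the Output

We use the standard interior estimate for the heat equation [16]. Let $0<2\varrho\le R\le1$. Suppose that $|x|$ and $|x_t-x_{\xi\xi}|$ are at most $X$ for $|\xi-\xi_0|\le R$ and $t_0-R^2\le t\le t_0+\varrho^2$. Then

$$|x-x(\xi_0,t_0)|\le CX\varrho/R\quad\text{on}\quad Q=[\xi_0,\xi_0+\varrho]\times[t_0,t_0+\varrho^2]. \tag{24}$$

Near $\xi=0$, we apply this to the even extension of $x$.

**Lemma 4.** *Let $q\in(2,\infty]$, $\gamma>\Gamma(q)$, $0<\bar\theta\le1$ and $t_*\ge1$. Suppose that a causal controller keeps $|y^\theta-r|\le1$ for $|t-t_*|\le1/2$ whenever $\|\theta\|_\infty\le\bar\theta$. Define $\ell_0$ as follows.*

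- *If $q=\infty$, let $\ell_0=1/2$.*
- *If $q<\infty$, suppose also that $|x^\theta|\le U$ for these $t$ and $\theta$, where $\ln U\ge2^q$. Let $\ell_0=(\ln U)^{-1/q}$.*

*Then, for all these $\theta$,*
$$|x^\theta(\xi,t)|\le(\ell_0\bar\theta)^{-C_1}\qquad\text{for }\xi\le\ell_0,\quad|t-t_*|\le1/4,$$
*where $C_1$ depends only on $q$, $\lambda$ and $\varphi$.*

**Proof.** *Step 1: a weight.* Apply Lemma 3 with $g'=(\gamma+\Gamma(q))/2$. Let
$$\psi(\xi)=(1-\xi)^{-m}\quad(q=\infty),\qquad \psi(\xi)=(1+\xi/\ell_0)^q\quad(q<\infty).$$

For $\xi_0\in[0,1)$, put $\ell=\psi(\xi_0)/\psi'(\xi_0)$ and $a=\min\{K,\xi_0/\ell\}$. The ratio $\psi(\xi_0+\ell s)/\psi(\xi_0)$ equals $(1-s/m)^{-m}$ in the first case and $E(s)$ in the second. We can therefore fix $m\ge2K$ and $0<\eta_1\le(\gamma-g')/7$, independently of $\xi_0$, so that

$$(1+\eta_1)\frac{\psi(\xi_0+\ell s)}{\psi(\xi_0)}\le E(s)+\frac\eta2,\qquad-a\le s\le K. \tag{25}$$

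In both cases, $1\le1/\ell\le C\psi(\xi_0)/\ell_0$.

Let $\beta_0=C_0\ln(1/(\ell_0\bar\theta))$ with $C_0$ large. For $N\ge\beta_0$, each of the finitely many factors $C(N/(\ell_0\bar\theta))^j$ that occur below is then smaller than $e^{\eta_1N}$. For $|t-t_*|\le1/2$, define

$$\beta^\theta(t)=\max\Big\{\beta_0,\ \sup_{0\le\xi<1}\frac{\ln|x^\theta(\xi,t)|}{\psi(\xi)}\Big\}.$$

For each $\theta$, the quotient can exceed $\beta_0$ only on a compact subset of $[0,1)$. For $q=\infty$, this holds because $x^\theta$ is bounded on the time window. For $q<\infty$, a point $\xi_0$ where it exceeds $\beta_0$ satisfies $\ell_0+\xi_0\le\beta_0^{-1/q}$.

Hence $\beta^\theta$ is continuous and bounded. When $\beta^\theta(t)>\beta_0$, the supremum is attained at a point $\xi_0$ with $\xi_0+K\ell<1$.

Call $(\theta,t_0)$ a *peak of height* $\beta$ if
$$\beta^\theta(t_0)=\beta>\beta_0\qquad\text{and}\qquad\beta^\theta\le(1+\eta_1)\beta\ \text{ on }[t_0-1/\beta,t_0].$$

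*Step 2: every peak leads to a higher one.* Take a peak and a maximizing point $\xi_0$. Put
$$N=\beta\psi(\xi_0),\qquad\varrho=e^{-2\eta_1N},$$
so that $|x^\theta(\xi_0,t_0)|=e^N$. Let $\theta^0$ equal $\theta$ before $t_0$ and zero afterwards. Let $\theta^1=\theta^0+\bar\theta1_Q$, with $Q$ as in (24). Denote the two states by $x^0$ and $x^1$.

Suppose, for contradiction, that

$$\beta^{\theta^i}\le(1+\eta_1)\beta\quad\text{on }[t_0,t_0+K'/\beta],\qquad i=0,1. \tag{26}$$

With $R=\ell/N$, we have $\beta\psi(\xi_0+R)\le N+2$ and $R^2\le1/\beta$. So (24) applies to $x^1$ with $X=Ce^{(1+\eta_1)N}$. It gives
$$|x^1-x^1(\xi_0,t_0)|\le Ce^{(1-\eta_1)N}N/\ell\le e^N/2\qquad\text{on }Q.$$
By (4), $\varphi(x^1)$ has constant sign on $Q$ and modulus at least $e^{\gamma N}/C$.

Now set
$$z(s,\tau)=e^{-\lambda\ell^2\tau}(x^1-x^0)(\xi_0+\ell s,\ t_0+\ell^2\tau).$$
By causality, $z(\cdot,0)=0$. The function $z$ solves the heat equation with source $d=\ell^2e^{-\lambda\ell^2\tau}\bar\theta1_Q\varphi(x^1)$. It meets the conditions of Lemma 3:

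- (a) holds because $\varrho/\ell\le N^{-2}$.
- (b) follows from (25) and (26), since $\ell^2K'/N\le K'/\beta$.
- (c) follows from the boundary condition at $\xi=0$ and from $|y^{\theta^1}-y^{\theta^0}|\le2$.

However,
$$\Big|\iint d\Big|\ge\frac{\bar\theta\varrho^3e^{\gamma N}}{C\ell}>e^{(\gamma-7\eta_1)N}\ge e^{g'N},$$
which contradicts that lemma.

So (26) fails for some $i$. Let $t_1\in(t_0,t_0+K'/\beta]$ be the first time at which $\beta^{\theta^i}=(1+\eta_1)\beta$. Then $(\theta^i,t_1)$ is a peak of height $(1+\eta_1)\beta$.

*Step 3: iteration.* Suppose that $\beta^\theta(t)>\beta_0$ for some $\theta$ and some $t$ with $|t-t_*|\le1/4$. If $(\theta,t)$ is not a peak, move back by at most $1/\beta^\theta(t)$ to a time where $\beta^\theta$ is larger by a factor exceeding $1+\eta_1$. Since $\beta^\theta$ is bounded, finitely many such moves reach a peak.

Now apply Step 2 repeatedly. This gives peaks $(\theta_j,t_j)$ with increasing times and geometrically increasing heights, and $\theta_{j+1}=\theta_j$ before $t_j$. All times involved lie within
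$$(1+K')(1+1/\eta_1)/\beta_0\le1/4$$
of $t$, so they stay in the window.

Let $\theta_\infty$ agree with $\theta_j$ before $t_j$ for every $j$, and vanish after $\lim t_j$. By causality, $\beta^{\theta_\infty}(t_j)\to\infty$. This contradicts the boundedness of $\beta^{\theta_\infty}$.

Hence $|x^\theta|\le e^{\beta_0\psi}$ for $|t-t_*|\le1/4$. Since $\psi(\ell_0)$ equals $2^m$ or $2^q$, the lemma follows. $\square$

### 4.3 The Critical Exponent

A bound on the interior state limits how fast the controller can act on the output.

**Lemma 5.** *Let $\ell_0\in(0,1/2]$, $\Lambda\ge1$ and $0<\bar\theta\le1$. Suppose that a causal controller keeps $|y^\theta-r|\le\varepsilon$ and $\max_{\xi\le\ell_0}|x^\theta|\le e^\Lambda$ on $[t_*,t_*+1/4]$ whenever $\|\theta\|_\infty\le\bar\theta$.*

*Let $0<\varrho\le\ell_0/2$, $Q=[0,\varrho]\times[t_*,t_*+\varrho^2]$ and $\theta^1=\bar\theta1_Q$. If $|\varphi(x^{\theta^1})|\ge a$ on $Q$, where $0<a\le1$, then*

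$$2\varepsilon\ge\tfrac12ae^{-\lambda}\bar\theta\varrho^2-6e^{\Lambda-\ell_0^2/(4\varrho^2)}. \tag{27}$$

*In particular, if $\inf|\varphi|>0$, there is $C_2$, depending only on $\lambda$ and $\varphi$, such that*

$$\varepsilon\ge\frac{\bar\theta\ell_0^2}{C_2\Lambda}\qquad\text{whenever}\qquad\Lambda\ge C_2\ln\frac1{\ell_0\bar\theta}. \tag{28}$$

**Proof.** Let $x^0$ be the state for $\theta=0$. Extend
$$z(\xi,t)=\pm e^{-\lambda t}(x^{\theta^1}-x^0)(\xi,t_*+t)$$
evenly in $\xi$. Choose the sign so that, for $t\le\varrho^2$, its source is at least $d_0=ae^{-\lambda}\bar\theta1_{[-\varrho,\varrho]}$.

Let $w$ solve the heat equation on the real line with source $d_0$ and zero initial value. Then $w\le1$ for $t\le\varrho^2$. Since $\operatorname{erf}(1/2)>1/2$, we also have $w(0,\varrho^2)\ge\frac12ae^{-\lambda}\bar\theta\varrho^2$.

At $|\xi|=\ell_0$, we have $w-z\le3e^\Lambda$. For every $p>0$, comparison gives
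$$w-z\le6e^{\Lambda-p\ell_0+p^2t}\cosh(p\xi).$$
Take $p=\ell_0/(2\varrho^2)$ and evaluate at $(0,\varrho^2)$, where $z\le2\varepsilon$. This proves (27).

For (28), take $\varrho^2=\ell_0^2/(8\Lambda)$. The last term of (27) becomes $6e^{-\Lambda}$. For large $C_2$, this is at most half of the preceding term. $\square$

**Theorem 2 (Accuracy floor).** *Let $\gamma^*<\gamma\le1$ and $\varphi(r)\ne0$.*

*(i) For every $\bar\theta>0$ there is $\varepsilon_0>0$ with the following property. For every continuous $x_0$, every causal controller and every $t_*\ge1$,*
$$\sup_{\|\theta\|_\infty\le\bar\theta}\ \sup_{|t-t_*|\le1/2}|y^\theta(t)-r|\ge\varepsilon_0.$$

*(ii) If also $\inf|\varphi|>0$, then for all sufficiently small $\bar\theta$,*
$$\frac{\bar\theta}{C\ln(1/\bar\theta)}\le\varepsilon^*(\bar\theta,\infty)\le\frac{C\bar\theta}{\ln(1/\bar\theta)}.$$

**Proof.** (i) We may assume $\bar\theta\le1$. Choose $a\in(0,1]$ with $|\varphi|\ge a$ on $[r-2a,r+2a]$. Let $\varepsilon$ be the double supremum. It suffices to treat the case $\varepsilon\le a$.

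Lemma 4 with $q=\infty$ gives $|x^\theta|\le e^\Lambda$ for $\xi\le1/2$ and $|t-t_*|\le1/4$. Here $\Lambda=C_1\ln(2/\bar\theta)$, and we enlarge $C_1$ so that $\Lambda\ge1$.

Apply (24) with $\xi_0=0$ and $R=1/2$. For $\varrho\le ae^{-\Lambda}/C$, it gives $|x^{\theta^1}-r|\le2a$ on $Q$. So (27) applies, and its right side is positive for small $\varrho$. This choice of $\varrho$ is independent of the controller, of $x_0$ and of $t_*$.

(ii) The lower bound follows from Lemma 4 and (28), after enlarging $C_1$.

For the upper bound, use (10) with $v=0$ and $\sqrt c=\frac12\ln(1/\bar\theta)$. Let $D$ be the supremum of $|\theta\varphi(x)|$ over a finite time interval $[0,T]$. For large $c$,
$$|f|\le D\cosh(\sqrt b\,\xi)\le2D\cosh(\sqrt c\,\xi).$$

The function
$$\bar h=\frac D{\sqrt c}\big(\cosh(\sqrt c\,\xi)-\xi\sinh(\sqrt c\,\xi)\big)$$
is nonnegative. It satisfies $\bar h'(0)=0$ and $c\bar h-\bar h''=2D\cosh(\sqrt c\,\xi)$. Hence $|h|\le\bar h$, which gives
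$$|y-r|\le D/\sqrt c,\qquad |x-\bar x|\le(1+b)\bar\theta^{-1/2}D.$$

By (4),
$$D\le A\bar\theta\big(1+|r|+(1+b)\bar\theta^{-1/2}D\big).$$
Since $(1+b)\bar\theta^{1/2}\to0$, we get $D\le C\bar\theta$ for small $\bar\theta$, uniformly in $T$. $\square$

Theorems 1 and 2 settle the problem of Section 2.

**Theorem 3 (Critical exponent).** *Let $\varphi$ have growth exponent $\gamma\in[0,1]$, let $\varphi(r)\ne0$, and let $x_0$ be admissible. A family of causal controllers satisfying (P1)–(P2) exists if and only if $\gamma\le\sqrt2\,e^{-\pi/4}$.*

**Proof.** Sufficiency is Theorem 1 with $q=\infty$. For necessity, let $\gamma>\gamma^*$ and take $\varepsilon_0$ from Theorem 2(i) with $\bar\theta=1$. If (P1) held, we could choose $k$ with $\rho_k(1)<\varepsilon_0/3$. We could then choose a time window on which $\omega_k<\varepsilon_0/3$. This contradicts Theorem 2(i). $\square$

**Remark 3.** The floor is present even for $\lambda=0$ and arbitrarily small $\bar\theta$. It concerns violation and clearance together: a controller may avoid violation, but then it cannot guarantee a clearance below $\varepsilon_0$. The proof uses parameters that switch in space and time, so it gives no obstruction for constant parameters.

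## 5 The Cost of Accuracy

By Proposition 1(iii), each $\gamma\in[0,\gamma^*)$ determines a unique $q_\gamma\in[2,\infty)$ with $\Gamma(q_\gamma)=\gamma$. Explicitly,
$$\Gamma(q)=\big(\operatorname{Re}\,(1+i)^{q/(q-1)}\big)^{q-1}.$$
The next theorem shows that the design of Section 3 approaches the optimal exponent throughout this range.

**Theorem 4 (Accuracy versus amplitude).** *Let $0\le\gamma<\gamma^*$, $\inf|\varphi|>0$ and $\bar\theta>0$. Then*
$$\varepsilon^*(\bar\theta,U)=(\ln U)^{-2/q_\gamma+o(1)}\qquad\text{as }U\to\infty.$$

**Proof.** For the upper bound, take a finite $q>q_\gamma$ and choose $k$ with $E(k)=\frac12\ln U$. For large $U$, estimate (18) keeps the state and input below $U$. Theorem 1 then gives
$$\varepsilon^*\le C/k^2\le C(\ln U)^{-2/q}.$$
Let $q\downarrow q_\gamma$.

For the lower bound, we may assume $\bar\theta\le1$ and consider only controllers with $|y^\theta-r|\le1$. If $\gamma>0$, take $2<q<q_\gamma$. Lemma 4 and (28) give
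$$\varepsilon^*\ge\frac{(\ln U)^{-2/q}}{C\ln\ln U}.$$
Let $q\uparrow q_\gamma$. If $\gamma=0$, apply (28) directly with $\ell_0=1/2$ and $\Lambda=\ln U$. This gives $\varepsilon^*\ge1/(C\ln U)$. $\square$

**Example 1.** Let $\varphi(s)=(1+s^2)^{\gamma/2}$. Every finite-difference model in Remark 1 satisfies (P1)–(P2) under nonlinear damping, for every $\gamma$. For the plant (3), the results above give:

| $\gamma$ | Best accuracy $\varepsilon^*(\bar\theta,U)$ as $U\to\infty$ |
|---|---|
| $0$ | $(\ln U)^{-1+o(1)}$ |
| $\sqrt2-1=\Gamma(3)$ | $(\ln U)^{-2/3+o(1)}$ |
| $\gamma^*$ | $O((\ln\ln U)^{-2})$, by Theorem 1 with $e^k=\frac12\ln U$ |
| $2/3$ or $1$ | bounded away from zero |

## 6 Conclusion

For the reaction–diffusion plant (3), with a regressor that is nonzero at the constraint level, a tunable two-sided safety bound exists exactly up to the growth exponent $\sqrt2\,e^{-\pi/4}$. The constant comes from comparing an analytic function on the real axis with its values on the rays $\arg\mu=\pm\pi/4$, which are the image of the frequency axis under $\mu=\sqrt s$. The same function defines the filters of the controller and proves that no causal controller does better.

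The results assume one space dimension, a constant constraint level and exact state measurement, and the controller has distributed memory. Asymptotic tracking under constant unknown parameters is not treated. Above the critical exponent, such a design cannot rest on a tunable controller module that treats the estimation error as an arbitrary bounded signal.

## Appendix A. Proof of Proposition 1

(i) The equation $E'(\xi)=p$ gives $\xi_p=(1+\kappa)\ln_\kappa p$ and $E(\xi_p)=p^{1+\kappa}$. Substitution gives $J(p)$, and the choice $\xi=0$ shows that $J\le1$. The remaining claims follow from (7) and $\ln_\kappa p\ge\ln p$.

(ii) For $\kappa>0$,
$$\frac d{d\alpha}\ln g_\alpha=\frac{1+\kappa}\kappa\big(\tan\alpha-\tan((1+\kappa)\alpha)\big)<0\qquad(0<\alpha\le\pi/4).$$
For $\kappa=0$, this derivative is $-\alpha/\cos^2\alpha$.

For $\kappa>0$, we have $\operatorname{Re}\nu^{1+\kappa}=p^{1+\kappa}g_\alpha^\kappa$. The left side of (8) therefore equals $p-p\ln_\kappa(pg_\alpha/G)$. Now use $\ln_\kappa(ps)=\ln_\kappa p+p^\kappa\ln_\kappa s$. The case $\kappa=0$ follows by taking the limit.

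(iii) We have $\ln\Gamma(q)=\chi(\kappa)/\kappa$, where
$$\chi(\kappa)=\tfrac{1+\kappa}2\ln2+\ln\cos\tfrac{(1+\kappa)\pi}4.$$
The function $\chi$ is strictly concave and $\chi(0)=0$. So $\chi(\kappa)/\kappa$ decreases strictly on $(0,1)$, from $\chi'(0)=\frac12\ln2-\frac\pi4$ to $-\infty$.

(iv) Put $p_0=E'(\xi)\ge1$. The function $J(p)+p\xi$ attains its maximum $E(\xi)$ at $p_0$, and $-J''(p)=(1+\kappa)p^{\kappa-1}$.

For $p\ge1$ we have $-J''(p)\ge1/p$. Integrating twice from $p_0$ gives
$$J(p)+p\xi\le E(\xi)-\Big(p\ln\frac p{p_0}-p+p_0\Big)\le E(\xi)-(\sqrt p-\sqrt{p_0})^2.$$
So $[1,\infty)$ contributes at most $2\sqrt\pi\,e^{E(\xi)}$ to the first integral. The interval $(0,1)$ contributes at most $2e^{E(\xi)}$.

For $p\ge p_0$ we have $-J''(p)\le-J''(p_0)=1/E''(\xi)$. After rescaling the integration variable by $g$,
$$Z_\xi\ge g\,e^{gE(\xi)}\int_0^\infty e^{-gs^2/(2E''(\xi))}ds\ge\sqrt{gE''(\xi)}\,e^{gE(\xi)}.\qquad\square$$
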